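# Inexact Newton method for constrained nonsmooth equations with a regular convex slope set: a global linear rate independent of conditioning

Claude

*Autonomous unpublished manuscript*

We construct a safeguarded inexact Newton method for locally Lipschitz equations in $n$ unknowns with convex constraints. Suppose that the slopes of the mapping at the solution lie in a known compact convex set of nonsingular matrices, with condition number $\kappa$. Then $O(n^2\log(2n\kappa/\varepsilon))$ evaluations of the mapping reduce the residual by the factor $\varepsilon$, from any starting point. No merit function condition, monotonicity or contractivity is needed, and the usual local assumptions give superlinear convergence. The iterates are feasible, but auxiliary evaluation points need not be. On a box, if the interval hull of the generalized Jacobians is nonsingular and bounds on its singular values are known, a second version uses only feasible points and takes $n\log_2(1/\varepsilon)+O(n^2\log(2n\kappa))$ iterations. Lower bounds are also proved. All bounds concern evaluations, not arithmetic operations.

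*Keywords:* nonsmooth equation, inexact Newton method, global convergence, superlinear convergence, evaluation complexity

*Mathematics Subject Classification:* 65H10, 65Y20

## 1 Introduction

Let $\Omega\subset R^n$ be closed and convex, and let $F:R^n\to R^n$ be locally Lipschitz. We assume that the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

has a solution, and we want to compute one from an arbitrary feasible point.

The B-differential $\partial_BF(x)$ consists of the limits of Jacobians at points of differentiability tending to $x$. The mapping is *BD-regular* at $x$ if all these limits are nonsingular. In that case the elements of $\partial_BF(y)$ have uniformly bounded inverses for $y$ near $x$ [13, Lemma 2.6].

Inexact Newton methods go back to Dembo, Eisenstat and Steihaug [4], and Martínez and Qi [9] extended them to nonsmooth equations. For problem (1), Śmietański [14] combined backtracking with bounded feasible steps satisfying

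$$\|F(x^{(k)})+V_ks^{(k)}\|\le\theta\|F(x^{(k)})\|,\qquad V_k\in\partial_BF(x^{(k)}). \tag{2}$$

His main result [14, Theorem 3] assumes a bounded level set and the existence of such steps. It also requires the merit function $f=\frac12\|F\|^2$ to satisfy

$$\limsup_{k\to\infty}\frac{f(x^{(k)}+\lambda_ks^{(k)})-f(x^{(k)})}{\lambda_k}\le\lim_{k\to\infty}F(x^{(k)})^TV_ks^{(k)} \tag{3}$$

whenever $x^{(k)}$ tends to the limit point, $s^{(k)}$ converges and $\lambda_k\downarrow0$. Condition (3) can fail for piecewise linear homeomorphisms of the plane, and the algorithm may then never move (Example 1). No rate is given for the global phase. The superlinear assertion also needs forcing terms tending to zero: for $F(x)=x$, (2) allows $x^{(k+1)}=\theta x^{(k)}$.

The local theory has since been extended to inexact projections [5] and to nonisolated solutions [1, 6]. Globally convergent methods are available for monotone equations [15] and for piecewise smooth ones [7]. For general Lipschitz mappings one can apply subgradient methods to $\|F\|$ [1, 16], but their bounds are polynomial in the conditioning. For instance, the linearly convergent local method in [1] takes $O(\kappa^2\log(\kappa/\varepsilon))$ steps.

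Bounds that are polynomial in $n$ and logarithmic in the conditioning are classical for convex problems, where the centre of gravity method applies [11]. Chen, Li and Yannakakis [2] obtained such evaluation bounds for contractions in the maximum norm, and Haslebacher, Lill, Schnider and Weber [8] obtained them for contractions in $\ell_p$ norms. These two papers are the closest earlier work.

We show that neither monotonicity nor a contracting metric is needed. It suffices to know a compact convex set of nonsingular matrices containing the generalized Jacobians, or only the slopes at the solution. Such enclosures are familiar from interval analysis [12]. Under this hypothesis our method satisfies

$$\|F(x^{(k)})\|\le 6\sqrt n\,\kappa^2\Big(\frac n{n+1}\Big)^{k/n}\|F(x^{(0)})\|$$

without (2) or (3). We know of no earlier bound polynomial in $n$ and $\log\kappa$ for this class. The hypothesis is global, and it does not follow from those of [14]. Theorem 9 shows that no logarithmic bound is possible once the enclosure has a singular matrix in its interior.

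The volume argument is that of the centre of gravity method. The proof of Lemma 1 follows the scheme of the centrepoint theorem in [8], and Lemma 5 adapts the balanced points of [2]. There are two new ingredients. First, cuts are defined by the shortest vector in the image of a direction under the enclosure. Second, these cuts are odd in the direction, so the Borsuk–Ulam theorem can replace Brouwer's theorem. This also permits the enclosure to be an unknown member of a given family.

Section 2 contains a model algorithm, the main algorithm and their analysis. Section 3 gives a faster version for enclosures with independent rows and applies it to boxes. Section 4 presents examples and lower bounds, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $P$ for the projection onto $\Omega$. For a set $K$ of matrices, $Kv=\{Vv:V\in K\}$. We use two classical theorems.

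* *Mean value theorem* [3, Proposition 2.6.5]. If a convex set $K$ contains $\partial_BF$ at all points of the segment $[x,y]$, then $F(x)-F(y)\in K(x-y)$.
* *Borsuk–Ulam theorem* [10]. A continuous mapping from a closed ball centred at $0\in R^n$ into $R^n$ has a zero if it is odd on the boundary.

## 2 Algorithm and its properties

Let $0<\mu\le L$. A nonempty compact convex set $K$ of $n\times n$ matrices is called *$(\mu,L)$-regular* if

$$\mu\|v\|\le\|Vv\|\le L\|v\|\qquad\text{for all }V\in K,\ v\in R^n .$$

Every nonempty compact convex set of nonsingular matrices has this property for some $\mu,L$. The algorithms receive a family $\mathcal K$ of $N<\infty$ such sets, with common $\mu$ and $L$. The basic case is $N=1$.

After a translation, the starting point is $x^{(0)}=0\in\Omega$, and we suppose $F(0)\ne0$. Put

$$\kappa=\frac L\mu,\qquad R=\frac{\|F(0)\|}{\mu},\qquad \Lambda=2\sqrt n\,\kappa,\qquad r=4\Lambda R,$$

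$$X=\{x:\|x\|\le2r\},\qquad Z=\{z:\|z\|\le2R\}.$$

A *candidate* is a pair $h=(K,z)\in H_0=\mathcal K\times Z$, that is, a guess for the enclosure and for the solution. Let $\pi$ be the product of the uniform probability measures on $\mathcal K$ and $Z$. For $x\in X$ define

$$\chi(x)=\min\{1,\,2-\|x\|/r\},\qquad v(x,z)=x-\chi(x)z,$$

and let $w(x,h)$ be the shortest vector of the compact convex set $Kv(x,z)$.

This set depends continuously on $(x,z)$ and its shortest vector is unique, so $w$ is continuous on $X\times H_0$. Regularity and the optimality condition for the shortest vector give

$$\|w\|\ge\mu\|v\|,\qquad \langle w,Vv\rangle\ge\|w\|^2\quad\text{for all }V\in K. \tag{4}$$

Since $\chi$ vanishes on the boundary of $X$, we also have

$$w(-x,h)=-w(x,h)\qquad\text{if }\|x\|=2r. \tag{5}$$

We first isolate the part of the method that produces the global rate.

**Algorithm 1. (Model algorithm)**
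Let $q=n/(n+1)$. Iteration $k=0,1,\dots$ transforms the Borel set $H_k$ as follows.

*Step 1.* Find $y^{(k)}\in X$ such that

$$\pi\{h\in H_k:\langle w(y^{(k)},h),u\rangle>0\}\le q\,\pi(H_k)\qquad\text{for every }u\in R^n. \tag{6}$$

*Step 2.* Evaluate $F(y^{(k)})$ and put

$$H_{k+1}=\{h\in H_k:\langle w(y^{(k)},h),F(y^{(k)})\rangle>0\}.$$

**Lemma 1** *A point satisfying (6) always exists. Consequently $\pi(H_k)\le q^k$ for all $k$.*

**Proof.** We may assume $\pi(H_k)>0$, and it suffices to consider $u$ in the unit sphere $S$. For $x\in X$ and $u\in S$, let $\psi(x,u)$ be the supremum of the numbers $t>0$ such that

$$\pi\{h\in H_k:\langle w(x,h),u\rangle>t\}>q\,\pi(H_k),$$

and let $\psi(x,u)=0$ if there are none. The definition gives

$$|\psi(x,u)-\psi(x',u')|\le\max_{h\in H_0}|\langle w(x,h),u\rangle-\langle w(x',h),u'\rangle|.$$

Hence $\psi$ is continuous. By continuity of the measure from below, $\psi(x,u)>0$ exactly when the pair $x,u$ violates the inequality in (6).

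Consider the continuous mapping

$$\Phi(x)=\int_S\psi(x,u)\,u\,du,$$

where $du$ is surface measure (counting measure if $n=1$). On the boundary of $X$, (5) gives $\psi(-x,u)=\psi(x,-u)$, and so $\Phi(-x)=-\Phi(x)$. By the Borsuk–Ulam theorem, $\Phi(y)=0$ for some $y\in X$.

Suppose that the relatively open set $U=\{u\in S:\psi(y,u)>0\}$ is nonempty. Then $0\in\operatorname{conv}U$. Otherwise some $a\neq0$ would satisfy $\langle a,u\rangle\ge0$ on $U$. The inequality would be strict on a nonempty open part of $U$, giving $\langle a,\Phi(y)\rangle>0$.

By Carathéodory's theorem, $0$ is a convex combination of some $u_0,\dots,u_n\in U$. Each of the $n+1$ sets

$$\{h\in H_k:\langle w(y,h),u_i\rangle\le0\}$$

has measure less than $\pi(H_k)/(n+1)$, so some $h\in H_k$ belongs to none of them. For this $h$ all the numbers $\langle w(y,h),u_i\rangle$ are positive, although a convex combination of them is zero. This contradiction shows that $U$ is empty, so $y$ satisfies (6).

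The last assertion follows by taking $u=F(y^{(k)})$. ■

The following assumptions will be used. The first is the local assumption of [14], which holds for semismooth mappings.

**Assumption A** (at a solution $x^*$): As $x\to x^*$, uniformly in $V\in\partial_BF(x)$,

$$F(x)-V(x-x^*)=o(\|x-x^*\|).$$

It holds *with degree 2* if the right-hand side is $O(\|x-x^*\|^2)$.

**Assumption B:** There are a solution $x^*\in\Omega$ and a set $K^*\in\mathcal K$ such that

$$F(x)\in K^*(x-x^*)\qquad\text{for all }x\in R^n.$$

We call $K^*$ a *slope set*. The algorithms are not told which member of $\mathcal K$ it is. Assumption B implies

$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|, \tag{7}$$

so the solution is unique and $\|x^*\|\le R$.

**Remarks:** (i) By the mean value theorem, B holds if some $K^*\in\mathcal K$ contains $\partial_BF(x)$ for all $x$.

(ii) It is enough to know $\mu$ and $L$, at the price of a very large $N$. Let $\mathbb B$ be the unit ball of matrices and let $E$ be a finite $\mu/4$-net of $L\mathbb B$. For any $(\mu,L)$-regular $K$, the set

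$$K'=\operatorname{conv}\big(E\cap(K+\tfrac\mu4\mathbb B)\big)+\tfrac\mu4\mathbb B$$

satisfies $K\subset K'\subset K+\frac\mu2\mathbb B$. There are finitely many such sets $K'$, and all are $(\mu/2,3L/2)$-regular. They can therefore serve as $\mathcal K$.

**Lemma 2** *Let B hold. Let $y\in X$ and $z\in Z$ satisfy $(\Lambda+1)\|z-x^*\|<\|y-x^*\|$. Put $v=v(y,z)$ and $w=w(y,(K^*,z))$. Then*

$$F(y)=Vv+\xi\qquad\text{with }V\in K^*,\quad\|\xi\|<\frac{\|w\|}{2\sqrt n}. \tag{8}$$

*In particular, $\langle w,F(y)\rangle>0$.*

**Proof.** By B, $F(y)=V(y-x^*)=Vv+\xi$, where $V\in K^*$ and $\xi=V(\chi(y)z-x^*)$. We claim that

$$\|v\|>\Lambda\|\chi(y)z-x^*\|.$$

If $\|y\|\le r$, then $\chi(y)=1$ and

$$\|v\|\ge\|y-x^*\|-\|z-x^*\|>\Lambda\|z-x^*\|.$$

If $\|y\|>r$, then, since $\Lambda\ge2$,

$$\|v\|>r-2R\ge3\Lambda R\ge\Lambda\|\chi(y)z-x^*\|.$$

Thus $\|\xi\|<L\|v\|/\Lambda=\mu\|v\|/(2\sqrt n)$, and (4) gives (8). Also by (4),

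$$\langle w,F(y)\rangle\ge\|w\|(\|w\|-\|\xi\|)>0.\qquad ■$$

**Theorem 3** *Let B hold, and let $y^{(0)},y^{(1)},\dots$ be generated by Algorithm 1. Let $d_k$ be the distance from $x^*$ to the set $\{0,y^{(0)},\dots,y^{(k-1)}\}$. Then*

$$d_k\le6\sqrt n\,\kappa R\,(Nq^k)^{1/n}\qquad\text{for all }k\ge0.$$

**Proof.** Put $\delta=d_k/(\Lambda+1)$. Since $\delta\le\|x^*\|\le R$, every $z$ with $\|z-x^*\|<\delta$ lies in $Z$. By Lemma 2, the candidate $(K^*,z)$ survives the first $k$ cuts. Lemma 1 therefore gives

$$\frac1N\Big(\frac{\delta}{2R}\Big)^n\le\pi(H_k)\le q^k .$$

It remains to use $2(\Lambda+1)\le3\Lambda=6\sqrt n\,\kappa$. ■

We now combine the cuts with inexact Newton steps. The accuracy of a step is measured against the best feasible one, so the algorithm cannot break down.

**Algorithm 2. (Inexact Newton method with cuts)**
Use forcing terms $\theta_k>0$ tending to $0$, and put $\hat x^{(0)}=x^{(0)}=0$. While $F(x^{(k)})\ne0$, perform the following steps.

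*Step 1.* Choose $V_k\in\partial_BF(x^{(k)})$ and find $s^{(k)}\in\Omega-x^{(k)}$ such that

$$\|F(x^{(k)})+V_ks^{(k)}\|\le\inf_{s\in\Omega-x^{(k)}}\|F(x^{(k)})+V_ks\|+\theta_k\|F(x^{(k)})\|. \tag{9}$$

*Step 2.* Perform iteration $k$ of Algorithm 1, and choose any $p^{(k)}\in\Omega$. Let $\hat x^{(k+1)}$ be a point with the smallest residual among $\hat x^{(k)}$, $x^{(k)}$, $Py^{(k)}$ and $p^{(k)}$.

*Step 3.* If

$$\|F(x^{(k)}+s^{(k)})\|\le\tfrac12\|F(x^{(k)})\|, \tag{10}$$

put $x^{(k+1)}=x^{(k)}+s^{(k)}$. If not, put $x^{(k+1)}=\hat x^{(k+1)}$.

All iterates are feasible. An iteration needs one generalized Jacobian and at most four values of $F$. The free point $p^{(k)}$ may, for example, come from backtracking along $s^{(k)}$.

**Theorem 4** *Let $\{x^{(k)}\}$ be generated by Algorithm 2.*

*(a) If B holds, then every iterate satisfies*

$$\mu\|x^{(k)}-x^*\|\le\|F(x^{(k)})\|\le6\sqrt n\,\kappa^2(Nq^k)^{1/n}\,\|F(x^{(0)})\|. \tag{11}$$

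*In particular, $\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|$ as soon as*

$$k\ge(n+1)\Big(\ln N+n\ln\frac{6\sqrt n\,\kappa^2}{\varepsilon}\Big).$$

*(b) Suppose that the sequence is infinite and has a limit point $x^*$ that solves (1), at which $F$ is BD-regular and satisfies A. Then (10) holds for all large $k$, and $x^{(k)}\to x^*$ Q-superlinearly. The convergence is Q-quadratic if A holds with degree 2 and $\theta_k=O(\|F(x^{(k)})\|)$.*

*(c) Suppose that the sequence is infinite and $\{p^{(k)}\}$ is dense in $\Omega$. Then, even without B, $F(x^{(k)})\to0$ and every limit point solves (1).*

**Proof.** By Steps 2 and 3 the residuals do not increase, and

$$\|F(x^{(k+1)})\|\le\max\big\{\tfrac12\|F(x^{(k)})\|,\ \|F(\hat x^{(k+1)})\|\big\}. \tag{12}$$

(a) Let $b_k$ be the right-hand side of (11). Since $x^*\in\Omega$, (7) gives

$$\|F(Py)\|\le L\|Py-x^*\|\le L\|y-x^*\|$$

for every $y$. Hence $\|F(\hat x^{(k)})\|\le Ld_k\le b_k$ by Theorem 3. Moreover $b_{k+1}=q^{1/n}b_k\ge b_k/2$. Induction with (12) proves the second inequality in (11), and the first is (7). The iteration count follows from $q\le e^{-1/(n+1)}$.

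(b) Put $\Delta_k=x^{(k)}-x^*$ and $\omega_k=\|F(x^{(k)})-V_k\Delta_k\|$. On some ball about $x^*$, the mapping $F$ has a Lipschitz constant $L_0$, and the inverses of all elements of $\partial_BF$ have norm at most $C$. Let $x^{(k)}$ lie in this ball. The step $s=-\Delta_k$ is feasible, so the infimum in (9) is at most $\omega_k$. Writing

$$V_k(\Delta_k+s^{(k)})=\big(F(x^{(k)})+V_ks^{(k)}\big)-\big(F(x^{(k)})-V_k\Delta_k\big),$$

we obtain

$$\|\Delta_k+s^{(k)}\|\le C\big(2\omega_k+\theta_kL_0\|\Delta_k\|\big). \tag{13}$$

Also $\|F(x^{(k)})\|\ge\|\Delta_k\|/C-\omega_k$. By A and $\theta_k\to0$, there are a smaller ball and an index $k_0$ such that, whenever $k\ge k_0$ and $x^{(k)}$ lies in that ball,

$$\|F(x^{(k)})\|\ge\frac{\|\Delta_k\|}{2C},\qquad\|\Delta_k+s^{(k)}\|\le\min\Big\{\frac12,\frac1{4CL_0}\Big\}\|\Delta_k\|.$$

Then (10) holds and $x^{(k+1)}$ stays in the smaller ball. Some iterate with $k\ge k_0$ enters it, so all later Newton steps are accepted and $x^{(k)}\to x^*$. Both rates follow from (13).

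(c) Density, continuity and the existence of a solution give $F(\hat x^{(k)})\to0$. By (12), the limit $\ell$ of the residuals satisfies $\ell\le\ell/2$. ■

**Remarks:** (i) The new assertion is (a). It does not depend on how the feasible steps $s^{(k)}$ and the points $p^{(k)}$ are chosen. Part (b) is the standard local argument [9, 13], and (c) is elementary. They are included to show that the qualitative conclusions of [14] are kept without (2) and (3).

(ii) Under B, the limit point in (b) is supplied by (a). If $\partial_BF(x^*)\subset K^*$, then BD-regularity is automatic.

(iii) The factor $q^{1/n}$ depends only on $n$. The conditioning and the size of $\mathcal K$ enter the iteration count through additive logarithmic terms.

(iv) Finding $y^{(k)}$ uses no further values of $F$, but it may be very expensive. We give no bound on its arithmetic cost.

## 3 Sign version of algorithm

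Call $K$ a *row set* if its rows vary independently. This means that $K$ consists of all matrices whose $i$-th row lies in a compact convex set $K_i$, for $i=1,\dots,n$. Interval matrices, whose entries vary independently in compact intervals, are examples. In this section all members of $\mathcal K$ are row sets. We show that the signs of the components of one value of $F$ then suffice to discard half of the candidates.

For a row set, $Kv$ is a product of intervals, and $w_i$ is the point of the $i$-th interval nearest to zero. Hence

$$\operatorname{sign}(w_i)\,(Vv)_i\ge|w_i|\qquad\text{for all }V\in K. \tag{14}$$

If $w=w(x,h)\neq0$, define

$$c_i=\operatorname{sign}(w_i)\max\{|w_i|-\tfrac12\|w\|_\infty,\,0\},\qquad g(x,h)=c/\|c\|_1.$$

If $w=0$, put $g(x,h)=0$.

**Algorithm 3. (Inexact Newton method with sign cuts)**
Run Algorithm 2, replacing the two steps of Algorithm 1 by the following.

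*Step 1.* Find $y^{(k)}\in X$ such that $\int_{H_k}g(y^{(k)},h)\,d\pi(h)=0$.

*Step 2.* Let $\sigma\in\{-1,0,1\}^n$ be the sign vector of $F(y^{(k)})$, and put

$$H_{k+1}=\{h\in H_k:\langle g(y^{(k)},h),\sigma\rangle=1\}.$$

**Lemma 5** *The point $y^{(k)}$ exists, and $\pi(H_{k+1})\le\frac12\pi(H_k)$. If the hypotheses of Lemma 2 hold for $y=y^{(k)}$ and $z$, then the candidate $(K^*,z)$ is not removed at iteration $k$.*

**Proof.** Fix $x\in X$. By (4), $g(\cdot,h)$ is continuous at $x$ unless $v(x,z)=0$, and this happens for at most one $z$. By dominated convergence, $\int_{H_k}g(x,h)\,d\pi(h)$ is continuous in $x$. By (5) it is odd on the boundary of $X$, so it has a zero.

The function $\langle g(y^{(k)},\cdot),\sigma\rangle$ has integral zero over $H_k$. It equals $1$ on $H_{k+1}$ and is at least $-1$ elsewhere. Hence $\pi(H_{k+1})\le\pi(H_k\setminus H_{k+1})$.

For the last assertion, let $g_i\ne0$. Then (8) gives

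$$|w_i|>\tfrac12\|w\|_\infty\ge\frac{\|w\|}{2\sqrt n}>\|\xi\|.$$

By (8) and (14), $\sigma_i=\operatorname{sign}(w_i)$. Therefore $\langle g,\sigma\rangle=\|g\|_1=1$. ■

**Theorem 6** *Let $\mathcal K$ consist of row sets. Then Theorems 3 and 4 hold for Algorithm 3 with $q=\frac12$. In particular, under B we have $\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|$ as soon as*

$$k\ge\log_2N+n\log_2\frac{6\sqrt n\,\kappa^2}{\varepsilon}.$$

**Proof.** The proofs of Theorems 3 and 4 use three facts about the cuts: $\pi(H_k)\le q^k$, the survival of the candidates described in Lemma 2, and $q^{1/n}\ge\frac12$. For $q=\frac12$, Lemma 5 gives the first two, and the third is clear. ■

For box constraints we obtain a method that stays in $\Omega$ and does not need to know the enclosure.

**Theorem 7** *Let $\Omega$ be a box containing a solution $x^*$, and let $F$ be Lipschitz on an open set containing $\Omega$. Suppose that some $(\mu,L)$-regular interval matrix $\mathbf A$ contains $\partial_BF(x)$ for all $x\in\Omega$. Given $\mu$ and $L$, but not $\mathbf A$, Algorithm 3 can be run with evaluations in $\Omega$ only, so that $\|F(x^{(k)})\|\le\varepsilon\|F(x^{(0)})\|$ as soon as*

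$$k\ge n\log_2\frac{54\sqrt n\,\kappa^2}{\varepsilon}+2n^2\log_2(6n\kappa+1).$$

*If A holds at $x^*$, the sequence terminates at $x^*$ or converges to it Q-superlinearly.*

**Proof.** Let $\mathcal K$ consist of all $(\mu/2,3L/2)$-regular interval matrices whose endpoints are integer multiples of $\mu/(2n)$. Their entries are bounded by $3L/2$ in absolute value, so

$$N\le(6n\kappa+1)^{2n^2}.$$

Round the endpoints of $\mathbf A$ outwards to such multiples. Every matrix of the resulting interval matrix $K^*\supset\mathbf A$ is within $\mu/2$ of $\mathbf A$ in norm. Hence $K^*\in\mathcal K$.

Take $W\in\partial_BF(x^{(0)})$, and in the cuts use the mapping

$$\tilde F(x)=F(Px)+W(x-Px).$$

It agrees with $F$ on $\Omega$, and each of its values needs one value of $F$ in $\Omega$. By the mean value theorem, $F(Px)=V(Px-x^*)$ with $V\in\mathbf A$. Since $\Omega$ is a box, $Px-x^*=D(x-x^*)$ for a diagonal matrix $D$ with entries in $[0,1]$. Thus

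$$\tilde F(x)=\big(VD+W(I-D)\big)(x-x^*).$$

Each entry of this matrix lies between the corresponding entries of $V$ and $W$, so the matrix belongs to $\mathbf A\subset K^*$. Hence $\tilde F$ satisfies B.

The global estimate does not depend on the choice of the Newton steps, so we may compute these from $F$ itself. Theorem 6, with $3\kappa$ in place of $\kappa$, gives the iteration count and convergence to $x^*$. Finally, $F$ is BD-regular at $x^*$, and the proof of Theorem 4(b) does not involve the cuts. ■

## 4 Examples and lower bounds

The examples are analytical. We report no numerical experiments.

**Example 1.** Let $\Omega=[-5,5]^2$ and

$$F(x)=(x_1-1,\ x_2+2|x_1|+1)^T.$$

The solution is $(1,-3)^T$. All generalized Jacobians lie in the interval matrix

$$\left\{\begin{pmatrix}1&0\\t&1\end{pmatrix}:|t|\le2\right\},$$

so Theorem 7 applies. At $x=0$, the matrix with $t=-2$ belongs to $\partial_BF(0)$ and gives the feasible exact Newton step $s=(1,1)^T$. However,

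$$\|F(\alpha s)\|^2=2+4\alpha+10\alpha^2>\|F(0)\|^2\qquad\text{for all }\alpha>0.$$

Thus (3) fails, and with this choice of $V_k$ the backtracking algorithm of [14] remains at $0$.

**Example 2.** Let $|\cdot|$ be any known norm with $\|x\|\le|x|\le c\|x\|$. Let $T:R^n\to R^n$ be a contraction in this norm with known factor $\lambda<1$. Then $F(x)=x-T(x)$ satisfies B with

$$K^*=\{I-A:|A|\le\lambda\},\qquad \kappa\le\frac{2c^2}{1-\lambda}.$$

Theorem 4 gives $O\big(n^2\log\frac{2nc}{(1-\lambda)\varepsilon}\big)$ evaluations. So a bound of the type proved in [8] for $\ell_p$ norms holds for every norm. For the maximum norm, $K^*$ is a row set, and we claim no improvement on [2] in that case.

**Example 3.** Let $F(x)=\min\{x,G(x)\}$, taken componentwise, and $\Omega=R^n_+$. Suppose that all sets $\partial_BG(x)$ lie in an interval matrix $\mathbf M$ whose members have positive principal minors. The slopes of $F$ lie in the row set

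$$\{D+(I-D)M:\ M\in\mathbf M,\ D\text{ diagonal},\ 0\le D\le I\}.$$

Each determinant in this set is a convex combination of $1$ and the principal minors of $M$, so it is positive. Theorem 6 therefore applies to this complementarity problem.

This class goes beyond monotone and contractive problems. Take $G(x)=Mx+a$ with $M=I+3\Pi$, where $\Pi$ is a cyclic permutation matrix of order 3. The principal minors of $M$ are $1$ and $28$, while two eigenvalues have real part $-\frac12$. Both $I$ and $M$ occur as Jacobians of $F$ on open sets. Hence $F$ is not monotone, and $x-\tau F(x)$ is not a contraction for any real $\tau$ and any norm.

In the remaining results, a *method* is a deterministic rule that chooses points $y^{(0)},y^{(1)},\dots\in R^n$ successively and receives $F$ and $\partial_BF$ at each of them. Its output counts as one of these points. The lower bounds use the usual adversary technique [11].

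**Theorem 8** *Let $K=\{I-A:\|A\|_\infty\le1-\frac1{4n}\}$, which is a row set with $\kappa\le8n^2$. For every method starting at $y^{(0)}=0$ and every $k$, there is a smooth Lipschitz mapping $F$ satisfying B with $K^*=K$ and $\Omega=[-2,2]^n$ such that*

$$\|F(y^{(j)})\|\ge(4n)^{-j/n}\|F(0)\|,\qquad j=0,\dots,k.$$

Thus $n\ln(1/\varepsilon)/\ln(4n)$ evaluations are necessary. For this $K$ and $\varepsilon\le1/(2n)$, Theorem 6 is optimal up to a factor $O(\log(4n))$.

**Proof.** Put $b=1/(4n)$ and $\beta=b^{1/n}$. For $V\in K$ we have $b\|v\|_\infty\le\|Vv\|_\infty\le2\|v\|_\infty$, which gives $\kappa\le2n/b=8n^2$.

We may assume that the method never repeats a point. Let $i(j)=1+(j\bmod n)$ and $T_{-1}=0$. When $y^{(j)}$ is chosen, take $\sigma_j=\pm1$ with $\sigma_j(y^{(j)}-T_{j-1})_{i(j)}\le0$ and put

$$T_j=T_{j-1}+\sigma_j\beta^je_{i(j)},$$

where $e_i$ is the $i$-th unit vector. Answer with the value $y^{(j)}-T_j$ and the Jacobian $I$. Component $i(j)$ of this value has modulus at least $\beta^j$, and for $j=0$ the value has norm $1$.

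It remains to realize these answers by an admissible mapping. Put $x^*=T_k$, so that $\|x^*\|_\infty\le1/(1-b)\le2$. Summing geometric series in each coordinate gives

$$\|T_j-x^*\|_\infty\le\frac{\beta^{j+1}}{1-b},\qquad\|y^{(j)}-x^*\|_\infty\ge\beta^j-\frac{\beta^jb}{1-b}=\beta^j\,\frac{1-2b}{1-b}.$$

Bernoulli's inequality gives $(1-2b)^{2n}\ge\frac14\ge\beta^n$, so $\beta\le(1-2b)^2$. Consequently

$$\|T_j-x^*\|_\infty\le(1-2b)\|y^{(j)}-x^*\|_\infty<(1-b)\|y^{(j)}-x^*\|_\infty .$$

Choose smooth functions $\varphi_j:R^n\to[0,1]$, equal to $1$ near $y^{(j)}$, with disjoint compact supports. Make the supports so small that $\|T_j-x^*\|_\infty\le(1-b)\|x-x^*\|_\infty$ on the $j$-th one. The mapping

$$F(x)=x-x^*-\sum_{j=0}^k\varphi_j(x)(T_j-x^*)$$

is smooth and Lipschitz, and it reproduces all the answers. It satisfies $\|x-x^*-F(x)\|_\infty\le(1-b)\|x-x^*\|_\infty$. Hence $x-x^*-F(x)=A(x-x^*)$ for a matrix $A$ with at most one nonzero column and $\|A\|_\infty\le1-b$. This is B. ■

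For unconstrained equations we can determine exactly which enclosures with nonempty interior allow a logarithmic bound. Singular Jacobians and nonisolated solutions are permitted here.

**Theorem 9** *Let $K$ be a known compact convex set of matrices of norm at most $L$, containing a ball of radius $\rho>0$. Let $\Omega=R^n$. Consider the Lipschitz mappings $F$ that have a zero in the closed unit ball and satisfy $\partial_BF(x)\subset K$ for all $x$. Let $0<\varepsilon\le L$.*

*(a) If the determinant does not take both signs on $K$, then a point with $\|F(x)\|\le\varepsilon$ can be found with $O\big(n^2\log\frac{2nL^2}{\rho\varepsilon}\big)$ evaluations.*

*(b) Otherwise every method needs at least $c/\varepsilon$ evaluations in the worst case, where $c>0$ depends only on $K$.*

**Proof.** (a) The determinant takes both signs in every neighbourhood of a singular matrix, as one sees by perturbing its zero singular values. Hence the interior of $K$ contains no singular matrix.

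Let $W$ be the centre of the given ball, and put

$$t=\frac{\varepsilon\rho}{8L^2}\le\frac18,\qquad K_t=(1-t)K+tW,\qquad F_t(x)=(1-t)F(x)+tWx.$$

The ball of radius $t\rho$ about any element of $K_t$ lies in $K$. The smallest singular value of a matrix is its distance to the singular matrices, so $K_t$ is $(t\rho,L)$-regular.

By the mean value theorem, $F_t(x)-F_t(y)\in K_t(x-y)$. Thus $F_t$ is bi-Lipschitz and its range is closed. The range is also open, by invariance of domain. Hence $F_t$ has a zero $x_t$ and satisfies B with $K^*=K_t$. If $x^*$ is a zero of $F$ in the unit ball, then

$$t\rho\|x_t-x^*\|\le\|F_t(x^*)\|\le tL,$$

so $\|x_t\|\le1+L/\rho$.

Since $\|F_t(0)\|\le L$, Theorem 4(a) gives a point $x$ with $\|F_t(x)\|\le t\rho$ within the stated number of evaluations. Then $\|x-x_t\|\le1$. Using $\rho\le L$, we obtain

$$\|F(x)\|\le\frac{t\rho+tL(2+L/\rho)}{1-t}\le\frac{8tL^2}{\rho}=\varepsilon .$$

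(b) The determinant takes both signs on the interior of $K$, which is convex. So $K$ contains a closed ball of some radius $\eta>0$ about a singular matrix $W$. Take unit vectors $u,v$ with $Wv=0$ and $u^TW=0$. For $\tau\in[-1,1]$, the mapping

$$F^\tau(x)=Wx+\min\{2\varepsilon,\ \eta|\langle v,x\rangle-\tau|\}\,u$$

belongs to the class and vanishes at $\tau v$. Outside the closed slab $|\langle v,x\rangle-\tau|\le2\varepsilon/\eta$ it equals $Wx+2\varepsilon u$, whose norm is at least $2\varepsilon$.

Answer the method according to $Wx+2\varepsilon u$. Each chosen point excludes an interval of values of $\tau$ of length $4\varepsilon/\eta$. After fewer than $\eta/(2\varepsilon)$ points, some $\tau\in[-1,1]$ remains. For this $F^\tau$ all the answers are correct and all the residuals exceed $\varepsilon$. ■

## 5 Conclusions

When the slopes at the solution lie in a regular convex set of matrices from a given finite family, cuts can replace the line search of an inexact Newton method. The merit function condition (3) disappears, the global linear rate depends only on the dimension, and local superlinear convergence is preserved under the usual assumptions. For row sets the evaluation bound is optimal up to a logarithmic factor in $n$, in the sense of Theorem 8. For boxes with a regular interval enclosure, only feasible evaluations and the bounds $\mu,L$ are needed.

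Three questions remain open here. We do not know whether the factor $n^2$ is necessary for general slope sets. We have not obtained a version with only feasible evaluations for arbitrary convex $\Omega$. Finally, we have no efficient procedure for computing the cut points.
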